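\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Problem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{exa}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Closed-Loop Nash Equilibria of Discrete-Time LQ Games with Random
Coefficients: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
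This paper concerns finite-horizon, two-person, nonzero-sum linear-quadratic
(LQ) stochastic difference games with bounded random coefficient matrices,
square-integrable nonhomogeneous terms and possibly indefinite weights. Meng
and Wu characterized their closed-loop Nash equilibria by Lyapunov-type
equations, backward stochastic difference equations and algebraic constraints.
We derive both directions of the characterization from one cost identity,
without adjoint processes. The necessity direction needs a correction: for play
starting at time $0$ only, it is false as printed. Allowing the Lyapunov
solutions to be symmetric rather than nonnegative, we prove that the conditions
are always sufficient, and that they are necessary when the closed-loop
transition matrices are invertible, a property the original proof uses without
assuming it. With no invertibility hypothesis, the same conditions characterize
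the strategies that are equilibria at every initial time. We also give an exact
criterion for equilibrium at time $0$ alone.
\end{abstract}

\section{Introduction}

Nash's equilibrium concept \cite{Nash} was carried over to nonzero-sum
differential games by Starr and Ho \cite{SH}, among others. For LQ games in
which the players use state feedback, it leads to cross-coupled Riccati
equations (CCREs, for short). The classical derivation by backward induction
can be found in Ba\c{s}ar and Olsder \cite[Chapter 6]{BO}. For It\^o dynamics
and indefinite weights, Sun and Yong \cite{SY} characterized closed-loop
equilibria by way of forward-backward stochastic differential equations.

In discrete time, indefinite stochastic LQ control was studied by Ait Rami,
Chen and Zhou \cite{ACZ}. Sun, Wu and Li \cite{SWL} treated its closed-loop
solvability, using an adjoint equation for necessity and completion of squares
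for sufficiency. For games with random coefficients, Wu, Li and Meng \cite{WLM}
considered open-loop equilibria, and Meng and Wu \cite{MW} closed-loop ones.
The main theorem of \cite{MW}, Theorem 4.2, asserts that a pair of affine
feedbacks is an equilibrium if and only if the solutions of two Lyapunov-type
equations and two backward stochastic difference equations (BS$\Delta$Es, for
short) satisfy certain algebraic constraints. We call this requirement
Condition~(C); see Definition~\ref{def:C}. The proof in \cite{MW} imports a
maximum principle, derives a matrix-valued forward-backward system, decouples
it, and then makes a separate computation for sufficiency.

This paper replaces these steps by one identity, which gives the change in a
player's cost under a deviation from an \emph{arbitrary} pair of feedbacks. The
results below hold under the boundedness and integrability assumptions of
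\cite{MW}, recalled as Assumptions \ref{ass:1} and \ref{ass:2}.

\medskip
(i) \textbf{One identity for both directions.} Under Condition~(C), the
identity (Proposition~\ref{prop:id}) is a sum of nonnegative terms. This gives
sufficiency, together with the feedback representation and the values that form
the other main result of \cite{MW} (Theorem~\ref{thm:suff}). For a deviation at
a single time, the identity has a single term. This gives the necessary
conditions (Proposition~\ref{prop:nec}). We need no adjoint equation and, in
contrast with backward induction, no stage-by-stage identification of optimal
value functions.

(ii) \textbf{The corrected statement.} The necessity half of
\cite[Theorem 4.2]{MW} cannot be proved as printed, because it is false. Play
in \cite{MW} starts at time $0$, and the proof takes the closed-loop transition
matrices to be almost surely invertible. Without this property, an equilibrium
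can exist although no strategy satisfies Condition~(C), even for definite
control weights (Example~\ref{ex:2}). Theorem~\ref{thm:main} proves the
equivalence under that invertibility. It also proves it without invertibility
when equilibrium is required at every initial time. In both cases the Lyapunov
solutions are symmetric; the nonnegativity asserted in \cite{MW} can fail for
indefinite weights (Remark~\ref{rmk:sign}).

(iii) \textbf{The singular case.} For the definition of \cite{MW} as it stands,
and with no invertibility, the same identity gives an exact criterion: a
constraint along the equilibrium trajectories and a convexity condition
(Theorem~\ref{thm:sing}).

\medskip
The tools are known. The identity is a version of the performance difference
lemma of Kakade and Langford \cite{KL}, used for LQ control in \cite{FGKM} and
for LQ games in \cite{ZYB,HXY}. In those LQ papers, a full-rank state
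covariance plays the role that invertibility plays here. The homogeneous
one-player case with deterministic coefficients also appears in
\cite[proof of Theorem 2(3)]{SWL}, where it serves a different purpose. Testing
at a single time is the idea of the one-stage deviation principle
\cite[Section 4.2]{FT}. Our counterexamples reflect the familiar gap between
Nash and subgame perfect equilibria, and singular transition matrices cause a
related difficulty in LQ control with jumps \cite{DWXZ}. Our contribution is
the short derivation for random coefficients and the correction of the
statement.

Section~\ref{sec:2} sets up the game. Section~\ref{sec:3} proves the identity
and sufficiency. Section~\ref{sec:4} treats necessity, the counterexamples and
the singular case, and Section~\ref{sec:5} sums up. No result from the papers
cited above is used in the proofs.

\section{Preliminaries}\label{sec:2}

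Put $\cT=\{0,\dots,N-1\}$. On a complete probability space, let
$\omega_0,\dots,\omega_{N-1}$ be real random variables, let $\cF_k$ be the
completed $\sigma$-field generated by $\omega_0,\dots,\omega_k$, and let
$\cF_{-1}$ be trivial. We write $\E_{k-1}=\E[\,\cdot\mid\cF_{k-1}]$ and assume
\[
\E_{k-1}\omega_k=0,\qquad \E_{k-1}\omega_k^2=1 .
\]
A process $f$ belongs to $L^2_{\mathbb F}$ (respectively $L^\infty_{\mathbb F}$)
if each $f_k$ is $\cF_{k-1}$-measurable and square integrable (respectively
essentially bounded). The symmetric $n\times n$ matrices form $\mathbb S^n$,
the nonnegative ones form $\mathbb S^n_+$, and $\dagger$ denotes the
Moore--Penrose inverse. Relations between random variables hold almost surely.

For an initial time $t\in\cT$ and an initial state $\xi\in\R^n$, the state
equation is
\begin{equation}\label{eq:state}
x_{k+1}=A_kx_k+B_ku_k+C_kv_k+b_k+(D_kx_k+E_ku_k+F_kv_k+\sigma_k)\omega_k,
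\qquad x_t=\xi .
\end{equation}
Player 1 chooses $u\in\mathcal U^1=L^2_{\mathbb F}(\cT;\R^m)$ and Player 2
chooses $v\in\mathcal U^2=L^2_{\mathbb F}(\cT;\R^l)$. Their costs are
\begin{align*}
\mathcal J_1(t,\xi;u,v)&=\tfrac12\E\Big[\ip{G_Nx_N}{x_N}+2\ip{g_N}{x_N}
 +\sum_{k=t}^{N-1}\ell^1_k(x_k,u_k)\Big],\\
\mathcal J_2(t,\xi;u,v)&=\tfrac12\E\Big[\ip{H_Nx_N}{x_N}+2\ip{h_N}{x_N}
 +\sum_{k=t}^{N-1}\ell^2_k(x_k,v_k)\Big],
\end{align*}
where
\begin{align*}
\ell^1_k(x,u)&=\ip{Q_kx}{x}+2\ip{L_kx}{u}+\ip{R_ku}{u}+2\ip{q_k}{x}+2\ip{\rho_k}{u},\\
\ell^2_k(x,v)&=\ip{P_kx}{x}+2\ip{M_kx}{v}+\ip{S_kv}{v}+2\ip{p_k}{x}+2\ip{\theta_k}{v}.
\end{align*}

\begin{ass}\label{ass:1}
$A,B,C,D,E,F\in L^\infty_{\mathbb F}$ and $b,\sigma\in L^2_{\mathbb F}$.
\end{ass}

\begin{ass}\label{ass:2}
$Q,P,L,M,R,S\in L^\infty_{\mathbb F}$ and $q,p,\rho,\theta\in L^2_{\mathbb F}$.
The terminal data are $\cF_{N-1}$-measurable, with $G_N,H_N$ bounded and
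$g_N,h_N$ square integrable. The matrices $Q_k,P_k,R_k,S_k,G_N,H_N$ are
symmetric.
\end{ass}

These two assumptions are in force throughout. The next one is used only where
it is named.

\begin{ass}\label{ass:3}
$G_N,H_N\succeq0$, and for some $\delta>0$ and all $k\in\cT$,
\[
R_k\succeq\delta I,\quad S_k\succeq\delta I,\quad
Q_k\succeq L_k^\top R_k^{-1}L_k,\quad P_k\succeq M_k^\top S_k^{-1}M_k .
\]
\end{ass}

A closed-loop strategy of Player $i$ is a pair
$(\Pi^i,\Sigma^i)\in L^\infty_{\mathbb F}\times\mathcal U^i$. Let $\mathscr M$
be the set of quadruples $\pi=(\Pi^1,\Sigma^1;\Pi^2,\Sigma^2)$. A quadruple
acts through the feedback law
\begin{equation}\label{eq:law}
u_k=\Pi^1_kx_k+\Sigma^1_k,\qquad v_k=\Pi^2_kx_k+\Sigma^2_k .
\end{equation}
Since $\E|y\omega_k|^2=\E|y|^2$ for $\cF_{k-1}$-measurable $y$, induction on
$k$ shows that the resulting state and controls are in $L^2_{\mathbb F}$. We
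denote this state by $x^{t,\xi}$.

\begin{pro}\label{pro:game}
Given $t\in\cT$, find $\pi\in\mathscr M$ such that, for every $\xi\in\R^n$ and
$i=1,2$, Player $i$ cannot lower $\mathcal J_i(t,\xi;\cdot)$ by switching to
another closed-loop strategy while the opponent's feedback law stays fixed.
\end{pro}

Such a $\pi$ is a \emph{closed-loop Nash equilibrium at time $t$}. The
definition in \cite{MW} is the case $t=0$.

Fix $\pi\in\mathscr M$. For $w\in\mathcal U^i$, let $J_i(t,\xi;w)$ be the cost
of Player $i$ when $\Sigma^i$ is replaced by $\Sigma^i+w$ and the other three
components of $\pi$ are kept. Then $\pi$ is an equilibrium at time $t$ if and
only if
\begin{equation}\label{eq:nash}
J_i(t,\xi;w)\ge J_i(t,\xi;0)\qquad
\text{for all }\xi\in\R^n,\ w\in\mathcal U^i,\ i=1,2 .
\end{equation}
Indeed, each $(\Pi^i,\Sigma^i+w)$ is a closed-loop strategy. Conversely, if a
deviation $(\widetilde\Pi,\widetilde\Sigma)$ produces the state $x$ from
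$(t,\xi)$, then the choice
$w_k=(\widetilde\Pi_k-\Pi^i_k)x_k+\widetilde\Sigma_k-\Sigma^i_k$, $k\ge t$, is
admissible and produces the same state and controls.

\section{BS$\Delta$Es and CCREs in Closed-Loop Form}\label{sec:3}

Fix $\pi\in\mathscr M$. We write all formulas for Player 1 and omit the player
index, so that $\Pi=\Pi^1$, $\Sigma=\Sigma^1$, $\ell=\ell^1$ and $J=J_1$. To
obtain those for Player 2, exchange $(u,B,E,\Pi^1,\Sigma^1)$ with
$(v,C,F,\Pi^2,\Sigma^2)$ and replace $(Q,L,R,q,\rho,G_N,g_N)$ by
$(P,M,S,p,\theta,H_N,h_N)$.

With the opponent's feedback inserted, \eqref{eq:state} reads
$x_{k+1}=\cA_kx_k+\cB_ku_k+d_k$, where
\begin{gather*}
\cA_k=A_k+C_k\Pi^2_k+(D_k+F_k\Pi^2_k)\omega_k,\qquad \cB_k=B_k+E_k\omega_k,\\
d_k=b_k+C_k\Sigma^2_k+(\sigma_k+F_k\Sigma^2_k)\omega_k .
\end{gather*}
Given a symmetric matrix $T_{k+1}$ and a vector $\phi_{k+1}$, both random, set
\begin{equation}\label{eq:coef}
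\begin{aligned}
\Delta_k&=Q_k+\E_{k-1}[\cA_k^\top T_{k+1}\cA_k], &
\Theta_k&=q_k+\E_{k-1}[\cA_k^\top(T_{k+1}d_k+\phi_{k+1})],\\
\Lambda_k&=L_k+\E_{k-1}[\cB_k^\top T_{k+1}\cA_k], &
\Phi_k&=\rho_k+\E_{k-1}[\cB_k^\top(T_{k+1}d_k+\phi_{k+1})],\\
\Upsilon_k&=R_k+\E_{k-1}[\cB_k^\top T_{k+1}\cB_k].
\end{aligned}
\end{equation}
These are the quantities with the same names in \cite{MW}; see Appendix A.
Define the residuals
\[
K_k=\Lambda_k+\Upsilon_k\Pi_k,\qquad r_k=\Phi_k+\Upsilon_k\Sigma_k ,
\]
and let $T$ and $\phi$ solve the Lyapunov-type equation and the BS$\Delta$E
\begin{align}
T_k&=\Delta_k+\Pi_k^\top\Upsilon_k\Pi_k+\Lambda_k^\top\Pi_k+\Pi_k^\top\Lambda_k,
 & T_N&=G_N,\label{eq:T}\\
\phi_k&=\Theta_k+\Lambda_k^\top\Sigma_k+\Pi_k^\top r_k,
 & \phi_N&=g_N.\label{eq:phi}
\end{align}
Both are explicit backward recursions. Note that
$\E_{k-1}(|\cA_k|^2+|\cB_k|^2)$ is bounded and $d_k$ is square integrable. So
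if $T_{k+1}$ is bounded and $\phi_{k+1}$ is square integrable, then
$\Delta_k,\Lambda_k,\Upsilon_k$ are bounded, and $\Theta_k,\Phi_k$ are square
integrable by the conditional Cauchy--Schwarz inequality. Hence, for every
$\pi$, there is a unique solution, with $T\in L^\infty_{\mathbb F}$ symmetric
and $\phi\in L^2_{\mathbb F}$.

\begin{defn}\label{def:C}
The quadruple $\pi$ satisfies \emph{Condition} (C) if, for both players and all
$k\in\cT$,
\[
\Upsilon_k\succeq0,\qquad K_k=0,\qquad r_k=0 .
\]
\end{defn}

\begin{rmk}\label{rmk:same}
In \cite{MW}, equation \eqref{eq:phi} is written without the term
$\Pi_k^\top r_k$. A process $\phi$ for which $r=0$ solves one version if and
only if it solves the other, so Condition~(C) is the same for both. It is
therefore the condition of \cite[Theorem 4.2]{MW}, except that $T_k$ is not
required to be nonnegative (see Remark~\ref{rmk:sign}).
\end{rmk}

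The extra term is what makes the following identity hold for every $\pi$.

\begin{prop}[Cost identity]\label{prop:id}
Let Assumptions \ref{ass:1}--\ref{ass:2} hold, and let $\pi\in\mathscr M$,
$t\in\cT$ and $\xi\in\R^n$. For either player and every admissible $w$,
\begin{equation}\label{eq:id}
J(t,\xi;w)-J(t,\xi;0)=\E\sum_{k=t}^{N-1}
\Big[\tfrac12\ip{\Upsilon_kw_k}{w_k}+\ip{K_kx_k+r_k}{w_k}\Big],
\end{equation}
where $x$ is the state under the deviation $w$.
\end{prop}

\begin{proof}
Put $W_k(x)=\ip{T_kx}{x}+2\ip{\phi_k}{x}$. The variables $|\cA_k||x_k|$,
$|\cB_k||u_k|$ and $|d_k|$ are square integrable, so all products below are
integrable, and $x_k,u_k$ can be taken out of $\E_{k-1}$. By \eqref{eq:coef},
\begin{align*}
\ell_k(x_k,u_k)+\E_{k-1}W_{k+1}(x_{k+1})
={}&\ip{\Delta_kx_k}{x_k}+2\ip{\Lambda_kx_k}{u_k}+\ip{\Upsilon_ku_k}{u_k}\\
&+2\ip{\Theta_k}{x_k}+2\ip{\Phi_k}{u_k}+\E_{k-1}W_{k+1}(d_k).
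\end{align*}
Substitute $u_k=\Pi_kx_k+\Sigma_k+w_k$ on the right. By \eqref{eq:T} and
\eqref{eq:phi}, the terms that contain $x_k$ but not $w_k$ add up to
$W_k(x_k)$. The right side thus equals
\[
W_k(x_k)+\ip{\Upsilon_kw_k}{w_k}+2\ip{K_kx_k+r_k}{w_k}+c_k ,
\]
where $c_k=\ip{\Upsilon_k\Sigma_k+2\Phi_k}{\Sigma_k}+\E_{k-1}W_{k+1}(d_k)$ does
not depend on $w$. Take expectations and sum over $k$. The terms
$\E W_k(x_k)$ telescope, and $W_N(x)=\ip{G_Nx}{x}+2\ip{g_N}{x}$, so
\begin{equation}\label{eq:cost}
2J(t,\xi;w)=\E W_t(\xi)+\E\sum_{k=t}^{N-1}
\Big[c_k+\ip{\Upsilon_kw_k}{w_k}+2\ip{K_kx_k+r_k}{w_k}\Big].
\end{equation}
Subtracting the case $w=0$ gives \eqref{eq:id}.
\end{proof}

\begin{thm}\label{thm:suff}
Let Assumptions \ref{ass:1}--\ref{ass:2} hold, and let $\pi\in\mathscr M$
satisfy Condition {\rm(C)}. Then $\pi$ is a closed-loop Nash equilibrium at
every $t\in\cT$. The equilibrium cost of each player is
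\begin{equation}\label{eq:value}
\tfrac12\E\Big[\ip{T_t\xi}{\xi}+2\ip{\phi_t}{\xi}+\sum_{k=t}^{N-1}
\Big(\ip{T_{k+1}d_k}{d_k}+2\ip{\phi_{k+1}}{d_k}
-\ip{\Upsilon_k^\dagger\Phi_k}{\Phi_k}\Big)\Big].
\end{equation}
\end{thm}

\begin{proof}
The right side of \eqref{eq:id} is
$\frac12\E\sum_k\ip{\Upsilon_kw_k}{w_k}\ge0$, which proves \eqref{eq:nash}.
Since $\Phi_k=-\Upsilon_k\Sigma_k$ and
$\Upsilon_k\Upsilon_k^\dagger\Upsilon_k=\Upsilon_k$, we have
$\ip{\Upsilon_k\Sigma_k+2\Phi_k}{\Sigma_k}=-\ip{\Upsilon_k^\dagger\Phi_k}{\Phi_k}$.
So \eqref{eq:cost} with $w=0$ gives \eqref{eq:value}.
\end{proof}

\begin{rmk}[Riccati form]\label{rmk:ric}
If $K_k=0$ and $r_k=0$, then
$\Lambda_k^\top\Upsilon_k^\dagger\Lambda_k=\Pi_k^\top\Upsilon_k\Pi_k=-\Lambda_k^\top\Pi_k$
and $\Lambda_k^\top\Upsilon_k^\dagger\Phi_k=-\Lambda_k^\top\Sigma_k$. Hence
Condition~(C) holds exactly when, for both players, the system
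\begin{equation}\label{eq:ccre}
\begin{gathered}
T_k=\Delta_k-\Lambda_k^\top\Upsilon_k^\dagger\Lambda_k,\qquad
\phi_k=\Theta_k-\Lambda_k^\top\Upsilon_k^\dagger\Phi_k,\\
\Upsilon_k\Pi_k=-\Lambda_k,\qquad \Upsilon_k\Sigma_k=-\Phi_k,\qquad
\Upsilon_k\succeq0
\end{gathered}
\end{equation}
has a solution $(T,\phi)$ with the terminal values in
\eqref{eq:T}--\eqref{eq:phi}. These are the CCREs and their BS$\Delta$Es. The
range of $\Lambda_k$ then lies in that of $\Upsilon_k$, and
$\Upsilon_k^\dagger\Lambda_k=-\Upsilon_k^\dagger\Upsilon_k\Pi_k$ is bounded, as
regularity requires. If $\Upsilon_k$ is invertible, the feedback is
$u_k=-\Upsilon_k^{-1}(\Lambda_kx_k+\Phi_k)$. Thus Theorem~\ref{thm:suff}
contains \cite[Theorem 3.2]{MW}, without Assumption~\ref{ass:3} or uniform
positivity of $\Upsilon_k$. The terms in $\xi$ are printed inside the sum
there; they should be counted once, as in \eqref{eq:value}.
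\end{rmk}

\section{Closed-Loop Solvability and the CCREs}\label{sec:4}

The closed-loop transition matrices of $\pi$ are $\mathbb X_{t,t}=I$ and
$\mathbb X_{k,t}=\Psi_{k-1}\cdots\Psi_t$ for $k>t$, where
\[
\Psi_k=A_k+B_k\Pi^1_k+C_k\Pi^2_k+(D_k+E_k\Pi^1_k+F_k\Pi^2_k)\omega_k .
\]
By \eqref{eq:state} and \eqref{eq:law},
$x_k^{t,\xi}=\mathbb X_{k,t}\xi+x_k^{t,0}$.

\begin{prop}\label{prop:nec}
Let Assumptions \ref{ass:1}--\ref{ass:2} hold, and let $\pi$ be a closed-loop
Nash equilibrium at time $t$. Then, for both players, $t\le k<N$ and every
$\xi\in\R^n$,
\begin{equation}\label{eq:nec}
\Upsilon_k\succeq0,\qquad K_kx_k^{t,\xi}+r_k=0 .
\end{equation}
Moreover, $K_k=0$ and $r_k=0$ almost surely on the event
$\{\det\mathbb X_{k,t}\ne0\}$.
\end{prop}

\begin{proof}
Take an event $\Gamma\in\cF_{k-1}$, a vector $a$ with rational entries and
$\varepsilon\in\R$. Let $w_k=\varepsilon\mathbf 1_\Gamma a$ and $w_j=0$ for
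$j\ne k$. This deviation does not affect the state at time $k$, so
\eqref{eq:nash} and \eqref{eq:id} give
\[
0\le\tfrac12\varepsilon^2\,\E\big[\mathbf 1_\Gamma\ip{\Upsilon_ka}{a}\big]
+\varepsilon\,\E\big[\mathbf 1_\Gamma\ip{K_kx_k^{t,\xi}+r_k}{a}\big].
\]
As $\varepsilon$ is arbitrary, the first expectation is nonnegative and the
second is zero. Both inner products are $\cF_{k-1}$-measurable, so varying
$\Gamma$ and the countably many $a$ gives \eqref{eq:nec}. Subtracting
\eqref{eq:nec} for $\xi=0$ from \eqref{eq:nec} for each standard basis vector
yields $K_k\mathbb X_{k,t}=0$. Where $\mathbb X_{k,t}$ is invertible, $K_k=0$,
and then $r_k=0$ by \eqref{eq:nec}.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
Let Assumptions \ref{ass:1}--\ref{ass:2} hold, and let $\pi\in\mathscr M$.
\begin{enumerate}
\item[\rm(i)] $\pi$ is a closed-loop Nash equilibrium at every $t\in\cT$ if and
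only if it satisfies Condition~{\rm(C)}.
\item[\rm(ii)] Suppose that $\mathbb X_{k,0}$ is almost surely invertible for
each $k\in\cT$. Then $\pi$ is a closed-loop Nash equilibrium at time $0$ if and
only if it satisfies Condition~{\rm(C)}. Invertibility is needed neither for
sufficiency nor for the necessity of $\Upsilon_k\succeq0$.
\end{enumerate}
\end{thm}

\begin{proof}
For necessity, apply Proposition~\ref{prop:nec}: in (i) with $t=k$, where
$\mathbb X_{k,k}=I$, and in (ii) with $t=0$. Sufficiency is
Theorem~\ref{thm:suff}.
\end{proof}

Theorem 4.2 of \cite{MW} states (ii) without the invertibility hypothesis,
although its proof invokes invertibility to pass from $K_k\mathbb X_{k,0}=0$ to
$K_k=0$. The fundamental matrix of a linear It\^o equation is invertible, but
that of a difference equation need not be. The next two examples show that the
hypothesis cannot be omitted. Both satisfy Assumptions
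\ref{ass:1}--\ref{ass:3}, and all data not mentioned are zero.

\begin{exa}[An equilibrium that violates both equalities]\label{ex:1}
Let $N=2$, $n=m=l=1$, $b_0=1$ and $Q_k=P_k=R_k=S_k=G_2=H_2=1$. From time $0$,
the state is $(\xi,1,0)$ whatever the controls. Hence every quadruple that
produces $u=v=0$ is an equilibrium at time $0$. One such quadruple is
\[
u_0=0,\qquad u_1=x_1-1,\qquad v_0=v_1=0 .
\]
For Player 1 we have $\Upsilon_1=1$ and $\Lambda_1=\Phi_1=0$. Thus $K_1=1$ and
$r_1=-1$.
\end{exa}

\begin{exa}[An equilibrium exists, but the CCREs have no solution]\label{ex:2}
Let $N=n=2$, $m=l=1$, $R_k=S_k=1$ and
\[
A_1=I,\quad B_1=\binom10,\quad C_1=\binom01,\quad
G_2=\alpha\alpha^\top,\quad H_2=\beta\beta^\top,\quad
\alpha=\binom12,\quad\beta=\binom21 .
\]
Both costs are nonnegative. From time $0$ we always have $x_1=0$, so the zero
quadruple gives both players cost $0$ and is an equilibrium at time $0$. For an
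arbitrary quadruple, \eqref{eq:coef} at $k=1$ gives, with player indices
restored,
\[
\Upsilon^1_1=\Upsilon^2_1=2,\qquad
\Lambda^1_1=\alpha^\top+2\Pi^2_1,\qquad
\Lambda^2_1=\beta^\top+2\Pi^1_1 .
\]
Therefore $K^1_1-K^2_1=(\alpha-\beta)^\top\ne0$. No quadruple satisfies
Condition~(C), and the coupled system \eqref{eq:ccre} has no solution.
\end{exa}

\begin{rmk}[The sign of $T$]\label{rmk:sign}
In \cite{MW}, $T_k$ is placed in $\mathbb S^n_+$. Under
Assumption~\ref{ass:3} this holds for every $\pi$. Indeed, \eqref{eq:T} can be
written as
\[
T_k=\binom{I}{\Pi_k}^{\!\top}
\begin{pmatrix}Q_k&L_k^\top\\ L_k&R_k\end{pmatrix}\binom{I}{\Pi_k}
+\E_{k-1}[\Psi_k^\top T_{k+1}\Psi_k],
\]
and the block matrix is nonnegative by the Schur complement criterion. Under
Assumptions \ref{ass:1}--\ref{ass:2} alone it can fail at an equilibrium. Take
$N=n=m=l=1$, $Q_0=-1$, $R_0=S_0=1$ and all other data zero. The zero quadruple
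is an equilibrium and $\mathbb X_{0,0}=1$, but $T^1_0=-1$.
\end{rmk}

It remains to describe the equilibria at time $0$ when the transition matrices
may be singular. The answer has the stationarity-plus-convexity form familiar
from open-loop LQ control; compare \cite[Theorem 2.2]{SY}. Here $r$ need not
vanish, so the term $\Pi_k^\top r_k$ in \eqref{eq:phi} must be kept.

\begin{thm}\label{thm:sing}
Let Assumptions \ref{ass:1}--\ref{ass:2} hold. A quadruple $\pi\in\mathscr M$
is a closed-loop Nash equilibrium at time $0$ if and only if the following hold
for both players.
\begin{enumerate}
\item[\rm(a)] $K_kx_k^{0,\xi}+r_k=0$ for all $k\in\cT$ and $\xi\in\R^n$.
\item[\rm(b)] For every admissible $w$, with $z_0=0$ and
$z_{k+1}=\Psi_kz_k+\cB_kw_k$,
\[
\mathcal Q(w):=\E\sum_{k=0}^{N-1}\ip{\Upsilon_kw_k+2K_kz_k}{w_k}\ge0 .
\]
\end{enumerate}
Under Assumption~\ref{ass:3}, {\rm(b)} holds automatically.
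\end{thm}

\begin{proof}
The state under the deviation $w$ is $x^{0,\xi}+z$. If (a) holds,
\eqref{eq:id} therefore becomes $J(0,\xi;w)-J(0,\xi;0)=\frac12\mathcal Q(w)$,
so \eqref{eq:nash} is equivalent to (b). Every equilibrium satisfies (a), by
Proposition~\ref{prop:nec}. This proves the equivalence.

Under Assumption~\ref{ass:3}, the running and terminal costs are convex, and
the state and control are affine in $w$. So
$\varepsilon\mapsto J(0,\xi;\varepsilon w)$ is convex. By \eqref{eq:id}, its
second derivative is $\mathcal Q(w)$, which is therefore nonnegative.
\end{proof}

\section{Conclusion}\label{sec:5}

The recursions \eqref{eq:T}--\eqref{eq:phi} evaluate the cost of a given pair
of feedbacks, and \eqref{eq:id} gives the cost of deviating from it. Under
Assumptions \ref{ass:1}--\ref{ass:2}, this identity shows that Condition~(C),
or equivalently the CCREs, describes exactly the quadruples that are equilibria
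at all initial times. Equilibrium at time $0$ forces $K_kx+r_k$ to vanish at
the states $x$ that the closed-loop system visits. This implies Condition~(C)
when the transition matrices are invertible. In general it does not, and
Theorem~\ref{thm:sing} gives the criterion that applies instead.

\begin{thebibliography}{99}

\bibitem{ACZ} M. Ait Rami, X. Chen and X. Y. Zhou, Discrete-time indefinite LQ
control with state and control dependent noises, \emph{J. Global Optim.} 23
(2002), 245--265.

\bibitem{BO} T. Ba\c{s}ar and G. J. Olsder, \emph{Dynamic Noncooperative Game
Theory}, 2nd ed., SIAM, 1999.

\bibitem{DWXZ} K. Ding, J. Wen, J. Xiong and X. Zhang, Stochastic Riccati
equations with jumps for indefinite linear-quadratic control: a stochastic
value-flow approach, arXiv:2605.13204.

\bibitem{FGKM} M. Fazel, R. Ge, S. Kakade and M. Mesbahi, Global convergence of
policy gradient methods for the linear quadratic regulator, \emph{Proc. ICML},
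2018.

\bibitem{FT} D. Fudenberg and J. Tirole, \emph{Game Theory}, MIT Press, 1991.

\bibitem{HXY} B. Hambly, R. Xu and H. Yang, Policy gradient methods find the
Nash equilibrium in $N$-player general-sum linear-quadratic games,
\emph{J. Mach. Learn. Res.} 24 (2023).

\bibitem{KL} S. Kakade and J. Langford, Approximately optimal approximate
reinforcement learning, \emph{Proc. ICML}, 2002.

\bibitem{MW} Q. Meng and Y. Wu, Discrete-time LQ stochastic two person nonzero
sum difference games with random coefficients: closed-loop Nash equilibrium,
arXiv preprint, July 2025. All references are to this version.

\bibitem{Nash} J. Nash, Non-cooperative games, \emph{Ann. of Math.} 54 (1951),
286--295.

\bibitem{SH} A. W. Starr and Y. C. Ho, Nonzero-sum differential games,
\emph{J. Optim. Theory Appl.} 3 (1969), 184--206.

\bibitem{SY} J. Sun and J. Yong, Linear quadratic stochastic two-person
nonzero-sum differential games: open-loop and closed-loop Nash equilibria,
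\emph{Stochastic Process. Appl.} 129 (2019), 381--418. Numbering as in
arXiv:1607.04526.

\bibitem{SWL} Y. Sun, X. Wu and X. Li, Weak closed-loop solvability for
discrete-time stochastic linear-quadratic optimal control, arXiv:2502.16229.

\bibitem{WLM} Y. Wu, X. Li and Q. Meng, Discrete-time LQ stochastic two-person
nonzero-sum difference games with random coefficients: open-loop Nash
equilibrium, arXiv:2410.01741.

\bibitem{ZYB} K. Zhang, Z. Yang and T. Ba\c{s}ar, Policy optimization provably
converges to Nash equilibria in zero-sum linear quadratic games,
arXiv:1906.00729.

\end{thebibliography}

\section*{Appendix A. Expanded Notation for the CCREs}

This appendix serves only to compare \eqref{eq:coef} with
\cite[Appendix A]{MW}. Fix $k$, omit it from the notation, and put
\begin{gather*}
T^{(j)}=\E_{k-1}[T_{k+1}\omega_k^j]\quad(j=0,1,2),\qquad
\phi^{(j)}=\E_{k-1}[\phi_{k+1}\omega_k^j]\quad(j=0,1),\\
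\tilde A=A+C\Pi^2,\qquad \tilde D=D+F\Pi^2,\qquad
\tilde b=b+C\Sigma^2,\qquad \tilde\sigma=\sigma+F\Sigma^2 .
\end{gather*}
Expanding \eqref{eq:coef} in powers of $\omega_k$ gives
\begin{align*}
\Upsilon&=R+B^\top(T^{(0)}B+T^{(1)}E)+E^\top(T^{(1)}B+T^{(2)}E),\\
\Lambda&=L+B^\top(T^{(0)}\tilde A+T^{(1)}\tilde D)
 +E^\top(T^{(1)}\tilde A+T^{(2)}\tilde D),\\
\Delta&=Q+\tilde A^\top(T^{(0)}\tilde A+T^{(1)}\tilde D)
 +\tilde D^\top(T^{(1)}\tilde A+T^{(2)}\tilde D),\\
\Phi&=\rho+B^\top(T^{(0)}\tilde b+T^{(1)}\tilde\sigma+\phi^{(0)})
 +E^\top(T^{(1)}\tilde b+T^{(2)}\tilde\sigma+\phi^{(1)}),\\
\Theta&=q+\tilde A^\top(T^{(0)}\tilde b+T^{(1)}\tilde\sigma+\phi^{(0)})
 +\tilde D^\top(T^{(1)}\tilde b+T^{(2)}\tilde\sigma+\phi^{(1)}).
\end{align*}
In \cite{MW} these are denoted by $\Upsilon(T^1_{k+1})$,
$\Lambda(T^1_{k+1},\Pi^2_k)$, $\Delta(T^1_{k+1},\Pi^2_k)$,
$\Phi(T^1_{k+1},\Pi^2_k,\phi^1_{k+1})$ and
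$\Theta(T^1_{k+1},\Pi^2_k,\phi^1_{k+1})$. The exchange described at the start
of Section~\ref{sec:3} gives the formulas for Player 2.

\end{document}
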